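\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathbf{M}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\acc}{\operatorname{acc}}

\title{A Reverse-Gold Theorem Without an Innate Operator:\\
Universal Compression Passes Minimal-Pair Tests on Every Text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sengupta (2026) showed that a learner with an innate contrast operator can learn from positive data to score sentences above their ill-formed perturbations. We show that ideal compression achieves this with no operator, no contrastive training and no assumption on the source of the data. Let $\M$ be Solomonoff's universal semimeasure, $L$ a decidable language, and $R$ a decidable operator under which each ill-formed string arises from at most $\Delta$ sentences of $L$. On \emph{every} text of $L$, computable or not, $\M$ misranks at most $(K+O(1))/\log_2(1+1/\Delta)$ sentences, where $K$ is the Kolmogorov complexity of $(L,R,\Delta)$. No deterministic learner has a better leading term, even if it is given $R$. A finite $\Delta$ is necessary, and decidability cannot be weakened to enumerability of $L$ or of its complement. We also determine how fast the odds $z_t$ that $\M$ gives to ill-formed strings must vanish: for a computable increasing gauge $\psi$, the series $\sum_t\psi(z_t)$ converges on every text if and only if $\sum_j\psi(1/j)$ converges. Thus the probability of producing an ill-formed sentence always tends to zero, but on some texts infinitely many are produced. The upper bounds come from a maximal inequality for enumerable semimeasures, and the converse comes from an enumeration game. The results also settle the questions of rates and of partial predictors in the selected-bits theorem of Lattimore, Hutter and Gavane (2011).
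\end{abstract}

\section{Introduction}

In the model of Gold (1967), a learner reads sentences of an unknown language in an order chosen by an adversary, and even the regular languages cannot be identified. Knowledge of a language is usually tested by a weaker task than naming its grammar. The subject sees a sentence together with a slightly altered, ill-formed version, and must prefer the first. Language models take this \emph{minimal-pair} test by comparing the probabilities of the two strings (Warstadt et al., 2020).

Sengupta (2026) made this task a learning criterion, in order to ask whether innate grammar can be replaced by an innate procedure. The learner in that paper is given an operator $R$ that perturbs strings, and it is trained to prefer each observed sentence to its perturbations. It provably succeeds when the data are i.i.d., the scorer class can realize the separation with saturated scores, and every perturbation is ill-formed.

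We ask whether the procedure can be removed too. Suppose a learner only tries to compress its input and never hears which tests it will face. Must it pass them? The standard idealization of such a learner is the universal semimeasure $\M$ of Solomonoff (1964). Its classical guarantees concern data drawn from a computable source (Solomonoff, 1978; Chater and Vit\'anyi, 2007), and so they do not apply to Gold's adversary. We prove that $\M$ passes against that adversary, with an optimal number of errors.

\paragraph{Contributions.}
\begin{enumerate}
\item For all tests and all texts at once, we bound the errors of $\M$ in terms of the description length of the test and the \emph{fan-in} of its operator (Theorem~\ref{thm:main}). Orbit size and well-formed perturbations play no role, and ill-formed input has only a linear cost.
\item We prove the maximal inequality behind this bound (Lemma~\ref{lem:max}). It replaces the usual dominance argument, whose natural conclusion is false here. It also gives an absolute grammaticality score with no margin assumption (Corollary~\ref{cor:global}).
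\item We show that the leading term is optimal and that both hypotheses are needed (Propositions~\ref{prop:opt}--\ref{prop:re}).
\item We prove an exact series test for the weight that $\M$ puts on ill-formed strings (Theorem~\ref{thm:series}).
\item We construct a computable model that passes every test in an effective list and costs one bit of total log-loss over any given model (Proposition~\ref{prop:computable}).
\end{enumerate}

\paragraph{Scope.} The learner outputs no grammar, so Gold's theorem is untouched. The semimeasure $\M$ is not computable, and we claim no efficiency for the computable model. The results concern what positive data make available to an ideal learner.

\section{Formal Setup}

Fix a finite alphabet $\Sigma$. A \emph{sentence} is an element of $\Sigma^*$, and a \emph{history} is a finite sequence of sentences. Histories form a tree in which the children of $h$ are the histories $hx$. A \emph{text} of $L\subseteq\Sigma^*$ is any infinite sequence $x_1,x_2,\dots$ of members of $L$, and $h_t$ denotes its first $t$ terms. A text need not exhaust $L$, although all our counterexample texts can be made to do so. Strings outside $L$ are \emph{ill-formed}. Logarithms are binary.

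\begin{definition}[Universal model]
A \emph{semimeasure} is a nonnegative function $Q$ on histories with $Q(\emptyset)\le1$ and $\sum_xQ(hx)\le Q(h)$. A function is \emph{enumerable} if it is computably approximable from below. We fix any \emph{universal} enumerable semimeasure $\M$, meaning one that dominates each enumerable semimeasure up to a constant factor. After the history $h$, the score of a sentence $x$ is $\M(hx)$.
\end{definition}

Let $K$ denote prefix complexity, and put $\m(h)=2^{-K(h)}$, so that $\sum_h\m(h)\le1$. The letter $c$ denotes constants that depend only on $\M$, $\Sigma$ and the reference machine. We use three standard facts (Li and Vit\'anyi, 2008, Ch.~4).
\begin{itemize}
\item[(F1)] $\M$ is positive. It is the limit of a computable nondecreasing sequence of finitely supported rational semimeasures $\M_s$, with $\M_0=0$.
\item[(F2)] Let $P_p\ge0$ be enumerable uniformly in the halting programs $p$ of the reference machine. There is a constant $c$, depending on the family, such that $\M\ge2^{-|p|-c}P_p$ whenever $P_p$ is a semimeasure, and $\m\ge2^{-|p|-c}P_p$ whenever $\sum_hP_p(h)\le1$.
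\item[(F3)] For each partial computable map $f$ into histories there is $b>0$ with $\M(f(z))\ge b\,2^{-K(z)}$ on the domain of $f$.
\end{itemize}

\begin{definition}[Minimal-pair test]
An \emph{operator} assigns to each sentence $x$ a set $R(x)$ of perturbations, called its \emph{orbit}. It is decidable if the relation $y\in R(x)$ is. The \emph{fan-in} of an ill-formed string $y$ is the number of $x\in L$ with $y\in R(x)$. A \emph{test} $\T=(L,R,\Delta)$ consists of a decidable language, a decidable operator, and a computable function $\Delta:\Sigma^*\to\{1,2,\dots\}$ such that
\begin{equation}\label{eq:fanin}
\sum_{x\in L:\ y\in R(x)}\frac1{\Delta(x)}\le1\qquad\text{for every }y\notin L.
\end{equation}
We write $K(\T)$ for the length of a shortest program that outputs algorithms for $L$, $R$ and $\Delta$, and define $K(L)$ likewise.
\end{definition}

For constant $\Delta$, condition \eqref{eq:fanin} says that every fan-in is at most $\Delta$. In general it holds whenever $\Delta(x)$ bounds the fan-in of each ill-formed perturbation of $x$. Orbits may be infinite and may lie mostly inside $L$.

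\begin{definition}[Errors and contrast odds]\label{def:error}
Time $t$ is an \emph{error} if $x_t\in L$ and some $y\in R(x_t)\setminus L$ has $\M(h_{t-1}y)\ge\M(h_{t-1}x_t)$. The \emph{contrast odds} at time $t$ are
\[
r_t=\frac1{\Delta(x_t)}\sum_{y\in R(x_t)\setminus L}\frac{\M(h_{t-1}y)}{\M(h_{t-1}x_t)}.
\]
A \emph{learner} is any map from histories to real-valued scoring functions on $\Sigma^*$. Its errors are defined in the same way.
\end{definition}

An error is Sengupta's misranking event, evaluated on each sentence before the learner has seen it. At an error we have $r_t\ge1/\Delta(x_t)$. The learner is never told that it has erred.

\section{Main Result}

\begin{theorem}[Reverse-Gold, operator-free form]\label{thm:main}
There is a constant $c$ such that, for every test $\T=(L,R,\Delta)$ and every text of $L$,
\[
\sum_{t\text{ an error}}\log\Big(1+\frac1{\Delta(x_t)}\Big)\le K(\T)+c.
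\]
In particular, for constant $\Delta$ the number of errors is at most
\[
\frac{K(\T)+c}{\log(1+1/\Delta)}\le\Delta\,(K(\T)+c).
\]
On an arbitrary finite sequence containing $e$ ill-formed sentences,
\[
\sum_{t\text{ an error}}\frac1{\Delta(x_t)}\le3\,(K(\T)+e+c).
\]
\end{theorem}

\begin{remark}[Interpretation]
The same $\M$ serves every test, and the operator appears only in the analysis. If $\Delta$ is constant and the sentences are drawn i.i.d.\ from any distribution on $L$, taking expectations shows that the misranking probability at a uniformly random time $t\le n$ is at most $\Delta(K(\T)+c)/n$.
\end{remark}

\begin{remark}[Why dominance does not suffice]\label{rem:naive}
The natural approach is to repair $\M$ by moving the mass of each ill-formed string to the sentences it perturbs. This gives a semimeasure with value $\M(h_T)\prod_{t\le T}(1+r_t)$ along the text. If $\M$ dominated it, then $\sum_t\log(1+r_t)$ would be bounded. But $\M$ occurs in the denominators of the $r_t$, so approximations to the repaired semimeasure move both up and down, and universality does not apply. Theorem~\ref{thm:series} shows that $\sum_t\log(1+r_t)$ can in fact be infinite.
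\end{remark}

We will therefore use a smaller repair, one that can be made at every stage of the approximation without withdrawing any mass granted at earlier stages. We state it for a general tree, since we need it for several.

\begin{definition}[Leaky flow]
Consider a decidable rooted tree with countable branching. A \emph{leaky flow} consists of computable rationals $d(v)\in[0,1]$ and $\mu_s(v),\lambda_s(v)\in[0,1]$, for nodes $v$ and stages $s\ge0$. The numbers $\mu_s(v)$ and $\lambda_s(v)$ vanish at $s=0$, are nondecreasing in $s$, and satisfy
\begin{equation}\label{eq:flow}
\sum_{u\text{ a child of }v}\big(d(u)\mu_s(u)+\lambda_s(u)\big)\le\mu_s(v).
\end{equation}
Their limits are written $\mu$ and $\lambda$.
\end{definition}

Informally, the node $u$ keeps a fraction $d(u)$ of its mass, and $\lambda(u)$ is further mass that may be redirected to it.

\begin{lemma}[Maximal inequality]\label{lem:max}
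Take a leaky flow, computable rational thresholds $\varepsilon_j(u)>0$, and computable rational weights $\alpha_j\ge0$ with $\sum_{j\ge1}\alpha_j\le1$. There is a semimeasure $P$ on the tree, enumerable uniformly in these data, such that for every $v$
\begin{equation}\label{eq:boost}
P(v)\ge\mu(v)\prod_u\Big(d(u)+\sum_j\alpha_j\varepsilon_j(u)\,\ind\big[\lambda(u)>\varepsilon_j(u)\mu(u)\big]\Big).
\end{equation}
The product runs over the non-root nodes on the path to $v$, including $v$.
\end{lemma}

\begin{proof}
Let $A_j(u)$ be the set of stages $s\ge j$ with $\lambda_s(u)>\varepsilon_j(u)\mu_s(u)$. Define $F_s(\mathrm{root})=1$ and, for a child $u$ of $v$,
\begin{equation}\label{eq:F}
F_s(u)=F_s(v)\Big(d(u)+\sum_j\alpha_j\varepsilon_j(u)\,\ind[s\in A_j(u)]\Big).
\end{equation}
These are computable rationals, which need not be monotone in $s$. Put
\[
P_S(v)=\operatorname{area}\ \bigcup_{s\le S}\ [0,\mu_s(v)]\times[0,F_s(v)].
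\]
This is computable and nondecreasing in $S$, so $P=\sup_SP_S$ is enumerable. Also $P(v)\ge\mu_s(v)F_s(v)$ for every $s$. Each strict inequality $\lambda(u)>\varepsilon_j(u)\mu(u)$ holds at all sufficiently late stages, so letting $s\to\infty$ gives \eqref{eq:boost}.

By monotone convergence, it remains to show that each $P_S$ is a semimeasure. At the root, $P_S=\mu_S\le1$. Fix $S$ and a node $v$, and let all stages range over $s\le S$. For $z>0$, let $\sigma(z)$ be the last stage with $F_s(v)\ge z$, or $0$ if there is none. Horizontal slicing gives
\begin{equation}\label{eq:slice}
P_S(v)=\int_0^\infty\mu_{\sigma(z)}(v)\,dz.
\end{equation}

Let $u$ be a child of $v$. For a set $A$ of stages, let $W(A)$ be the area of
\[
\bigcup_{s\in A,\ s\le S}[0,\mu_s(u)]\times[0,F_s(v)].
\]
Here the widths belong to $u$ and the heights to $v$. The vertical slice at abscissa $a$ of the region defining $P_S(u)$ has length $\max\{F_s(u):\mu_s(u)\ge a\}$, with $\max\emptyset=0$. Substitute \eqref{eq:F}, bound the maximum of the sum by the sum of the maxima, and integrate over $a$. This gives
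\[
P_S(u)\le d(u)\,W(\{0,\dots,S\})+\sum_j\alpha_j\varepsilon_j(u)\,W(A_j(u)).
\]

Now slice horizontally again. The first area equals $\int\mu_{\sigma(z)}(u)\,dz$. A nonempty slice at height $z$ of the region defining $W(A_j(u))$ has length $\mu_s(u)$ for some $s\in A_j(u)$ with $F_s(v)\ge z$. Such a stage satisfies $s\le\sigma(z)$, so
\[
\varepsilon_j(u)\mu_s(u)<\lambda_s(u)\le\lambda_{\sigma(z)}(u).
\]
Since $\sum_j\alpha_j\le1$, it follows that
\[
P_S(u)\le\int_0^\infty\big(d(u)\mu_{\sigma(z)}(u)+\lambda_{\sigma(z)}(u)\big)\,dz.
\]
The stage $\sigma(z)$ is the same for all children of $v$. Sum over them, apply \eqref{eq:flow} at that stage, and compare with \eqref{eq:slice}. We obtain $\sum_uP_S(u)\le P_S(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the tree of histories take $\mu_s=\M_s$. For $x\in L$ put
\[
d(hx)=1,\qquad\lambda_s(hx)=\frac1{\Delta(x)}\sum_{y\in R(x)\setminus L}\M_s(hy),
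\]
and for $y\notin L$ put $d(hy)=\lambda_s(hy)=0$. These numbers are computable because $\M_s$ has finite support. By \eqref{eq:fanin},
\[
\sum_{x\in L}\lambda_s(hx)\le\sum_{y\notin L}\M_s(hy),
\]
so \eqref{eq:flow} holds.

Let $\kappa=K(\T)$ and $\theta=(\kappa+1)/(\kappa+2)$. Apply Lemma~\ref{lem:max} with the single threshold $\varepsilon(hx)=\theta/\Delta(x)$, of weight one. A shortest program for $\T$ determines all these data, including $\kappa$, which is its own length. Hence (F2) gives $\M\ge2^{-\kappa-c}P$, and we may take $c\ge1$. At an error, $\lambda(h_t)/\mu(h_t)=r_t\ge1/\Delta(x_t)>\varepsilon(h_t)$. For every $T$, therefore,
\[
\M(h_T)\ge2^{-\kappa-c}\,\M(h_T)\prod_{t\le T\text{ an error}}\Big(1+\frac\theta{\Delta(x_t)}\Big).
\]
Cancel $\M(h_T)>0$ and take logarithms. By concavity, $\log(1+\theta z)\ge\theta\log(1+z)$. So the sum in the theorem is at most $(\kappa+c)/\theta\le\kappa+2c$. The bound for constant $\Delta$ follows, using $\log(1+z)\ge z$ on $[0,1]$.

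For the last claim, halve $\lambda_s$, put $d(hy)=\frac12$ for $y\notin L$, and use the threshold $1/(3\Delta(x))$. Inequality \eqref{eq:flow} still holds. In \eqref{eq:boost}, each ill-formed sentence contributes the factor $\frac12$, each error contributes $1+1/(3\Delta(x_t))$, and all other factors are at least one. Cancel and take logarithms as before.
\end{proof}

Theorem~\ref{thm:main} compares a sentence with its own perturbations. An absolute judgment needs a baseline, because a long sentence can be less probable than a short ill-formed string. The function $\m$ provides one.

\begin{corollary}[Absolute judgments]\label{cor:global}
Let $\acc(h)=\log(\M(h)/\m(h))$.
\begin{enumerate}
\item[(i)] If $L$ is decidable, all sentences of $h$ lie in $L$, and $y\notin L$, then $\acc(hy)\le K(L)+c$.
\item[(ii)] On every sequence, and for every integer $k\ge0$, at most $c\,2^k\log(k+2)$ times $t$ have $\acc(h_t)\le k$.
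\end{enumerate}
Hence on every text of a decidable $L$, at all but $O(2^{K(L)}\log(K(L)+2))$ times, the score $x\mapsto\acc(h_{t-1}x)$ places $x_t$ above \emph{every} ill-formed string.
\end{corollary}

The proof is in Appendix~\ref{app:proofs}. For example, the rule that accepts $x$ at time $t$ when $\acc(h_{t-1}x)>\frac12\log t$ eventually rejects all ill-formed strings. It rejects only $O(\sqrt T\log\log T)$ of the first $T$ sentences of the text.

\section{Where the Hypotheses Are Needed}

\paragraph{The leading term.} In the worst case, a learner built around the operator does no better than $\M$.

\begin{proposition}[Optimality]\label{prop:opt}
For each integer $\Delta\ge1$ there is an operator $R$ with the following property. For every learner and every integer $\ell\ge\max\{2,\log\Delta\}$, there are a test $\T=(L,R,\Delta)$ with $K(\T)\le\ell+O(\log\ell+\log\Delta)$ and a text of $L$ on which the learner makes at least
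\[
\Big\lfloor\frac{\ell-\log\Delta}{\log(1+1/\Delta)}\Big\rfloor
\]
errors. The learner may depend on $R$ and need not be computable.
\end{proposition}

\paragraph{The fan-in.} Bounded fan-in characterizes the tests that compression passes.

\begin{proposition}[Fan-in dichotomy]\label{prop:fanin}
\leavevmode
\begin{enumerate}
\item[(i)] Let $L$ and $R$ be decidable. Then $\M$ makes finitely many errors on every text of $L$ if and only if the fan-ins of the ill-formed strings are bounded.
\item[(ii)] Enumerate $\Sigma^*$ effectively as $y_1,y_2,\dots$. For every learner and every $N$ there is $i\le N$ such that the learner makes at least $N-1$ errors on some text of $\Sigma^*\setminus\{y_i\}$, for the operator $R_i(x)=\{y_i\}$.
\end{enumerate}
\end{proposition}

In (ii) the orbits have size one, and a learner that is given $R_i$ never errs. So an innate operator can help greatly when many sentences share one ill-formed perturbation. These languages have complexity at most $\log N+O(\log\log N)$, so (ii) also shows that the exponential bound in Corollary~\ref{cor:global} is optimal up to a factor polynomial in $K(L)$.

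\paragraph{Decidability.} Both membership and non-membership must be verifiable.

\begin{proposition}[One-sided languages]\label{prop:re}
There is a computable operator that exchanges sentences in pairs, so that all fan-ins are at most one, for which $\M$ errs infinitely often on some text of a computably enumerable language. The same holds for some language whose complement is computably enumerable.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:proofs}.

\section{From Judgment to Production}

The model can also produce sentences, by drawing $x$ with probability proportional to $\M(h_{t-1}x)$. The odds that the result is ill-formed are
\[
o_t=\frac{\sum_{y\notin L}\M(h_{t-1}y)}{\sum_{x\in L}\M(h_{t-1}x)}.
\]
These \emph{overgeneration odds} and the contrast odds obey the same law. Call $\psi:[0,\infty)\to[0,1]$ a \emph{gauge} if it is nondecreasing, $\psi(0)=0$, and $j\mapsto\psi(1/j)$ is a computable sequence of rationals.

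\begin{theorem}[Series test]\label{thm:series}
Consider either of the following cases.
\begin{enumerate}
\item[(a)] $z_t=r_t$ and $\kappa=K(\T)$, for a test with constant $\Delta$ in which infinitely many sentences of $L$ have an ill-formed perturbation.
\item[(b)] $z_t=o_t$ and $\kappa=K(L)$, for an infinite decidable language $L\ne\Sigma^*$.
\end{enumerate}
On every text of $L$, and for every integer $j\ge1$,
\begin{equation}\label{eq:weak}
\#\{t:z_t>1/j\}\le j\,(\kappa+K(j)+c).
\end{equation}
For every gauge $\psi$,
\[
\sum_t\psi(z_t)<\infty\ \text{ on every text of }L
\quad\Longleftrightarrow\quad
\sum_{j\ge1}\psi(1/j)<\infty.
\]
In the convergent case the sum is at most $C_\psi(\kappa+1)$, where $C_\psi$ is independent of the language, the test and the text.
\end{theorem}

\begin{remark}[The boundary case]
By \eqref{eq:weak}, $o_t\to0$ on every text, and the series test gives $\sum_t\min\{1,o_t\}^2=O(K(L)+1)$. But the gauge $\min\{1,z\}$ falls on the divergent side. So there is a text with $\sum_to_t/(1+o_t)=\infty$. If one sentence is drawn independently at each time along this text, then by the second Borel--Cantelli lemma infinitely many are ill-formed, almost surely. Similarly, $\log(1+\Delta r_t)$ is the contrastive (InfoNCE) loss of $\M$ against the ill-formed part of the orbit. Its total can be infinite, although the number of errors is bounded.
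\end{remark}

The divergent half of the theorem rests on the next lemma.

\begin{lemma}[Forcing a unit of gain]\label{lem:game}
Let $\psi$ be a gauge with $\sum_j\psi(1/j)=\infty$, let $A$ be an infinite computably enumerable set of sentences, and let $b>0$. Every history $h$ has an extension $hx_1\cdots x_n$, with all $x_i\in A$, such that
\[
\sum_{i=1}^n\psi\Big(b\,\frac{\m(hx_1\cdots x_i)}{\M(hx_1\cdots x_i)}\Big)\ge1.
\]
\end{lemma}

\begin{proof}
Throughout this proof, children are formed with sentences of $A$. We build algorithms that watch the approximations $\M_s$ and deposit rational masses on nodes, at most once per node. The \emph{gain} of a node $w$ with deposit $\nu(w)$ is $\psi(\nu(w)/\M(w))$.

Let $B$ and $H$ be rationals. A \emph{$(B,H)$-procedure} takes a node $v$ and a rational allowance $a>0$. It deposits at most $a$ in total, on $v$ and its descendants, and guarantees the following.
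\begin{itemize}
\item If it halts, its total deposit $a'$ satisfies $a'\ge a/2$ and $\M(v)\ge Ba'$.
\item If it never halts, some finite path starting at $v$ has total gain at least $H$.
\end{itemize}
Two cases are trivial. For $B\le0$, deposit $a$ on $v$ and halt. For $H\le0$, run forever and deposit nothing.

\emph{Step 1 (the induction).} Fix an integer $C\ge2$ and put $\psi_j=\psi(1/(C(j+1)))$. By monotonicity $\sum_j\psi_j=\infty$, so we can compute an integer $J$ with
\begin{equation}\label{eq:J}
\sum_{j=1}^{J-1}\psi_j\ge2(C+1).
\end{equation}
For $g=0,1/J,2/J,\dots,C$ in turn, we construct $(B,H)$-procedures, uniformly, for all $B,H$ with $B+H\le g$. For $g=0$ the trivial cases suffice. Suppose this has been done for some $g<C$, and let $B,H>0$ satisfy $B+H\le g+1/J$. Then $B\le C$.

\emph{Step 2 (one attempt).} An \emph{attempt} at a node $w$ with unit $\tau$ first deposits $\tau$ on $w$. It then performs rounds $j=1,\dots,J-1$. Round $j$ runs a $(B_j,H_j)$-procedure with allowance $\tau$ at a fresh child of $w$, where
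\[
H_j=H-\psi_j,\qquad B_j=g-H_j\ge B-1/J+\psi_j.
\]
The round ends when that procedure halts. During round $j$ the attempt also examines $\M_s(w)$ for increasing $s$. If it sees $\M_s(w)>C(j+1)\tau$, it stops everything and halts. Otherwise it halts after the last round. The total deposit always lies in $[\tau,J\tau]$, and during round $j$ it is at most $(j+1)\tau$. There are three outcomes.

First, round $j$ may last forever. Then $\M(w)\le C(j+1)\tau$, so $w$ has gain at least $\psi_j$. The non-halting subprocedure supplies a path of gain at least $H_j$ from a child of $w$. Together they give a path of gain at least $H$.

Second, the attempt may halt early. Then $\M(w)$ exceeds $C\ge B$ times its total deposit.

Third, all rounds may end, with deposits $a_j\in[\tau/2,\tau]$. They used distinct children of $w$, so by \eqref{eq:J}
\[
\M(w)\ge\sum_jB_ja_j\ge B\sum_ja_j-\tau+\frac\tau2\sum_j\psi_j\ge B\Big(\tau+\sum_ja_j\Big).
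\]
Again $\M(w)$ is at least $B$ times the total deposit.

\emph{Step 3 (repeating attempts).} Given $v$ and $a$, run attempts with unit $\tau=a/(2J)$ one after another, at fresh children of $v$. Halt as soon as an attempt ends with the cumulative deposit at least $a/2$. At most $J$ attempts are started, and the total deposit never exceeds $a$. If one of them never halts, we have a path of gain at least $H$. Otherwise, summing over the children used shows that $\M(v)$ is at least $B$ times the total deposit. This is a $(B,H)$-procedure, and the induction is complete.

\emph{Step 4 (from deposits to $\m$).} Number the pairs $(h,i)$, with $i\ge1$, effectively by distinct positive integers $\langle h,i\rangle$. For each pair, put $a=2^{-\langle h,i\rangle}/i$, choose $C$ with $(C-1)a/2>1$, and run a $(C-1,1)$-procedure with allowance $a$ at a child of $h$. It cannot halt, because $\M\le1$. So its deposits $\nu_{h,i}$ give some path a gain of at least one.

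The function $\sum_{h,i}i\,\nu_{h,i}$ is enumerable and has total mass at most one. By (F2) there is $b_0>0$ with $\m\ge b_0\,i\,\nu_{h,i}$ for all $h$ and $i$. For $i\ge1/(bb_0)$ we have $b\,\m\ge\nu_{h,i}$, and the path found for $(h,i)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
\emph{The flows.} In case (a), use the flow from the proof of Theorem~\ref{thm:main}, for which $\lambda(h_t)/\mu(h_t)=r_t$. In case (b), take the tree of histories over $L$ and insert a node $h\star$ between each history $h$ and its children. Put $d\equiv1$, and
\[
\mu_s(h)=\M_s(h),\quad\lambda_s(h)=0,\quad
\mu_s(h\star)=\sum_{x\in L}\M_s(hx),\quad
\lambda_s(h\star)=\sum_{y\notin L}\M_s(hy).
\]
Then \eqref{eq:flow} holds, and $\lambda/\mu$ equals $o_t$ at $h_{t-1}\star$. A semimeasure on this tree restricts to a semimeasure on histories, with value zero on histories that leave $L$.

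\emph{Convergence.} Apply Lemma~\ref{lem:max} with the single threshold $1/j$, use (F2), and cancel $\M(h_T)$. The count in \eqref{eq:weak} is at most $(\kappa+K(j)+c)/\log(1+1/j)$, which proves \eqref{eq:weak}.

Now suppose $\sum_j\psi(1/j)<\infty$. Put $p_0=1$ and $p_j=\psi(1/j)$, and fix an integer $Z\ge\sum_{j\ge0}p_j$. Use the thresholds $\varepsilon_j=1/j$ and the weights $\alpha_j=j(p_{j-1}-p_j)/Z$. Summation by parts gives $\sum_j\alpha_j\le1$. Since $p_j\to0$, telescoping gives
\[
\sum_j\alpha_j\varepsilon_j\ind[z>\varepsilon_j]=\frac1Z\sum_{j:\ 1/j<z}(p_{j-1}-p_j)\ge\frac{\psi(z)}Z.
\]
Lemma~\ref{lem:max} and (F2) now yield $\sum_t\log(1+\psi(z_t)/Z)\le\kappa+c_\psi$ for a constant $c_\psi$. Hence $\sum_t\psi(z_t)\le Z(\kappa+c_\psi)$.

\emph{Divergence.} In case (a), let $A$ be the set of sentences of $L$ that have an ill-formed perturbation. For $x\in A$ such a perturbation $y(x)$ can be found by search. By (F3), $\M(h\,y(x))$ is at least a fixed multiple of $\m(hx)$. So there is $b>0$ with $r_t\ge b\,\m(h_t)/\M(h_t)$ whenever $x_t\in A$.

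In case (b), let $A=L$ and fix $y_0\notin L$. By (F3) there is $b>0$ with
\[
o_{t+1}\ge\M(h_ty_0)/\M(h_t)\ge b\,\m(h_t)/\M(h_t).
\]

In either case, build a text by alternating two moves: append the extension given by Lemma~\ref{lem:game}, and then append the next member of an enumeration of $L$. Each extension adds at least one to $\sum_t\psi(z_t)$.
\end{proof}

\section{Worked Instances and a Computable Learner}

\subsection{Local and mildly context-sensitive languages}

Let $L$ be the set of strings over $\{a,b\}$ with no factor $bb$, and let $R$ flip one symbol. Sengupta (2026) uses this pair to show that well-formed perturbations can make the contrastive guarantee vacuous. A flip that repairs an ill-formed string must change one of the two symbols in its first factor $bb$. So $\Delta=2$ is valid, and $\M$ makes at most $(K(\T)+c)/\log(3/2)$ errors, however long the sentences are.

The value $\Delta=2$ is also valid for the copy language $\{ww:w\in\Sigma^*\}$ under single-symbol substitution. An ill-formed perturbation has one mismatched pair of positions, and hence exactly two repairs.

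More generally, let $L$ have a multiple context-free grammar, or a context-sensitive one, of $\ell$ bits. Let $R$ rewrite at most $k$ substrings of bounded length into strings of bounded length. Each string $y$ then arises from $O((|y|+1)^k)$ sentences, so $\Delta(x)=O((|x|+1)^k)$ is valid. On sentences of length at most $n$, the model makes $O(n^k\ell)$ errors, with a constant that depends on the operator but not on the grammar. This is the uniform ranking guarantee that Sengupta's conjecture on the mildly context-sensitive classes was meant to provide. We do not prove the conjecture itself, whose realizability and collision conditions are not needed here.

\subsection{Selected bits}

Lattimore, Hutter and Gavane (2011) study a binary sequence together with a total computable rule $f$ that sometimes predicts the next bit and is always right when it does. The other bits are arbitrary. They prove that the normalized probability $\delta_i$ that $\M$ gives to the wrong value of the $i$th selected bit tends to zero. They leave open the rate of convergence, including whether $\sum_i\delta_i=O(K(f))$, and the case of general partial rules.

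The proofs of our upper bounds are unchanged if sentences are replaced by bits and $L$ depends computably on the history. Take $R$ to flip the bit, with $\Delta=1$, so that $\delta_i=r/(1+r)$ for the corresponding contrast odds $r$. Then $\M$ \emph{mispredicts at most $K(f)+c$ selected bits}, and $\sum_i\delta_i^2=O(K(f)+1)$.

For the negative results, identify sentences with pairs $(j,\beta)\in\mathbb N\times\{0,1\}$ and encode them by the prefix-free codewords $0^j1\beta$. A universal binary semimeasure, read at codeword boundaries, is universal on histories. Indeed, any enumerable semimeasure on histories extends to unfinished codewords by summing over their completions. Apply Theorem~\ref{thm:series}(a) to $L=\{(j,0):j\in\mathbb N\}$ and the operator that flips $\beta$. This gives a total rule and a sequence with $\sum_i\delta_i=\infty$.

Finally, take the second language of Proposition~\ref{prop:re}, with its pairs coded as $(j,0)$ and $(j,1)$. On reaching a bit $\beta$, let $f$ wait until one member of the pair is enumerated as ill-formed, and then predict the other. This partial computable rule is correct whenever it halts along the text, and $\delta_i\ge\frac12$ infinitely often.

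\subsection{A computable model}

A computable model can carry out the repair of Remark~\ref{rem:naive} exactly, for a whole list of tests at once. Its total contrastive loss is then finite for every listed test with constant $\Delta$.

\begin{proposition}[Self-repairing model]\label{prop:computable}
Let $(L_i,R_i,\Delta_i)_{i\ge1}$ be a uniformly computable list of tests whose orbits are finite and computable as lists. Let $\pi_i>0$ be computable weights with sum $\frac12$, and let $q_0(x\mid h)>0$ be a computable conditional distribution. There is a computable $q(x\mid h)>0$ with $\sum_xq(x\mid h)\le1$ such that:
\begin{enumerate}
\item[(i)] on every sequence, the cumulative log-loss of $q$ exceeds that of $q_0$ by at most one bit;
\item[(ii)] on every text of $L_i$, the contrast odds of $q$ for the $i$th test satisfy $\sum_t\log(1+r_t)\le\log(1/\pi_i)$.
\end{enumerate}
\end{proposition}

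\begin{proof}
For a nonnegative summable function $f$ on $\Sigma^*$, define
\[
(\Phi_if)(x)=\ind[x\in L_i]\Big(f(x)+\frac1{\Delta_i(x)}\sum_{y\in R_i(x)\setminus L_i}f(y)\Big).
\]
By \eqref{eq:fanin}, $\Phi_i$ does not increase total mass. Maintain weights $w_0>0$ and $w_i\ge0$ with sum one, starting from $w_0=\frac12$ and $w_i=\pi_i$. At the history $h$, predict with
\[
q=w_0\sum_{n\ge0}\Big(\sum_{i\ge1}w_i\Phi_i\Big)^nq_0(\cdot\mid h).
\]
The $n$th term has mass at most $w_0(1-w_0)^n$. So $q$ has mass at most one, and $q=w_0q_0+\sum_iw_i\Phi_iq$.

After seeing $x$, multiply $w_0$ by $q_0(x)/q(x)$ and $w_i$ by $(\Phi_iq)(x)/q(x)$. The equation for $q$ shows that the weights still sum to one. The bound $w_0\le1$ gives (i). On a text of $L_i$, the multiplier of $w_i$ at time $t$ is $1+r_t$, so the bound $w_i\le1$ gives (ii).

All quantities are computable, by induction on the history. The series in $n$ has a geometric tail. The series in $i$ have computable tails, because the weights are computable reals with sum one and all function values are at most one.
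\end{proof}

\section{Related Work}

\paragraph{Universal prediction.} Chater and Vit\'anyi (2007) proposed $\M$ as an ideal language learner. They bounded its expected prediction, overgeneralization and production errors when the corpus has a computable distribution. Statements about individual sequences are more delicate: a universal semimeasure can fail to converge even on a Martin-L\"of random sequence (Hutter and Muchnik, 2007).

The closest earlier result is the selected-bits theorem of Lattimore, Hutter and Gavane (2011). It uses a theorem that they attribute to Lempp, Miller, Ng and Turetsky, namely that $\m/\M\to0$ along every infinite binary sequence. Their argument can be adapted to show $r_t\to0$ and $o_t\to0$, and Corollary~\ref{cor:global}(i) uses their observation that first violations form a prefix-free set. Corollary~\ref{cor:global}(ii) is a quantitative form of the theorem of Lempp et al. To our knowledge, the optimal error bound, its tolerance of noise, the series test and the necessity results are new.

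\paragraph{Minimal pairs and positive data.} Our criterion comes from Sengupta (2026). Hu et al.\ (2025) explain minimal-pair comparisons through a model of how corpora are generated. Theorem~\ref{thm:main} needs no such model. Li et al.\ (2026) study learners that receive contrastive pairs as input, whereas ours receives none. Kleinberg and Mullainathan (2024) showed that generation is possible in Gold's model for every countable class. Joshi et al.\ (2025) and Kleinberg, Peale and Reingold (2026) obtain logarithmic mistake bounds for generation without feedback. They use purpose-built algorithms that raise the weight of hypotheses according to which the learner has just erred, and Proposition~\ref{prop:computable} uses the same idea. Joshi et al.\ also show that maximum likelihood over a restricted class can fail. Our main theorem concerns an unmodified predictor and relies on its universality.

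\paragraph{Techniques.} The fixed point in Proposition~\ref{prop:computable} is the standard device for internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007), and its accounting is that of specialists (Freund et al., 1997). Recursive strategies that force an opponent to overspend go back to G\'acs (1983). Our series condition amounts to $\int_0^1\psi(z)z^{-2}\,dz<\infty$. An integral of the same form governs the running maxima of nonnegative martingales (Dawid et al., 2011). There the maximum is over time in the data, whereas in Lemma~\ref{lem:max} it is over stages of an enumeration.

\section{Open Problems}

\subsection{The rate of divergence}
Summing \eqref{eq:weak} over powers of two gives $\sum_{t\le T}\min\{1,z_t\}=O((\kappa+\log\log T)\log T)$. Lemma~\ref{lem:game} shows that this sum can be unbounded, but it gives no useful rate. The worst-case growth remains to be determined.

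\subsection{Graded preferences}
Suppose both members of a pair are well-formed and the choice between them has a computable probability, while the rest of the text is adversarial. Does $\M$ learn that probability on average? Lemma~\ref{lem:max} tolerates a proportion of violations, but its constant-factor losses appear too large for this purpose.

\section{Conclusion}

On every text of a decidable language, an ideal compressor passes every decidable minimal-pair test of bounded fan-in. Its error bound has the best leading term available to any deterministic learner, including one that is given the operator. For such tests, a general preference for short descriptions can replace both innate grammar and an innate contrast operator. The guarantee has exact limits: it fails for every test of unbounded fan-in, and the probability of ill-formed output always vanishes but need not be summable.

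\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
(i) Consider the histories whose last sentence is their only ill-formed one. They form a decidable set, and none of them extends another. The restriction of $\M$ to this set therefore has total mass at most one, and it is enumerable from a program for $L$. By (F2), $\m(hy)\ge2^{-K(L)-c}\M(hy)$.

(ii) Let $\m_s$ be computable, nondecreasing, finitely supported rational approximations to $\m$, with $\m_0=0$. Put $d\equiv1$ and
\[
\mu_s(v)=\frac12\Big(\M_s(v)+\sum_{w\text{ strictly extends }v}\m_s(w)\Big),\qquad\lambda_s(v)=\frac12\m_s(v).
\]
This is a leaky flow. Its limit $\mu$ is an enumerable semimeasure, so $\M/2\le\mu\le C\M$ for some integer $C$. If $\acc(h_t)\le k$, then $\lambda(h_t)/\mu(h_t)\ge2^{-k}/(2C)$, which exceeds $\varepsilon=2^{-k}/(4C)$. Let $E$ be the number of such times $t\le T$. Lemma~\ref{lem:max} with the single threshold $\varepsilon$, together with (F2), gives
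\[
\M(h_T)\ge2^{-K(k)-c}\,\mu(h_T)\,(1+\varepsilon)^E.
\]
Hence $E\varepsilon\le K(k)+c+1$. Since $K(k)=O(\log(k+2))$, this proves (ii). The final claim follows by taking $k=\lceil K(L)+c\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Identify sentences effectively with pairs $(f,a)$, where $f:\{1,\dots,N\}\to\{0,\dots,\Delta\}$ is a table of any finite size and $a\in\{0,\dots,\Delta\}$. Let $R(f,a)=\{(f,a'):a'\ne a\}$. Let $L_i$ omit exactly the pairs $(f,f(i))$ with $i$ in the domain of $f$. Each $(L_i,R,\Delta)$ is a test, and for $i\le2^\ell$ its complexity is at most $\ell+O(\log\ell+\log\Delta)$.

Call $i\le2^\ell$ \emph{alive} if all sentences presented so far lie in $L_i$. Let $n_t$ be the number alive after $t$ rounds. In the next round, choose a table $f$ on $\{1,\dots,2^\ell\}$ that takes each value on at most $\lceil n_t/(\Delta+1)\rceil$ alive indices. Among the sentences $(f,a)$, present one that the learner scores lowest. For every $i$ that remains alive, $(f,f(i))$ is an ill-formed perturbation with at least as high a score, so the round is an error for $L_i$.

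We have $n_{t+1}\ge n_t-(n_t+\Delta)/(\Delta+1)$, that is,
\[
n_{t+1}+\Delta\ge\frac{n_t+\Delta}{1+1/\Delta}.
\]
So $n_T>0$ whenever $(1+1/\Delta)^T\le2^\ell/\Delta$. Take the largest such $T$ and an index $i$ that is still alive, and complete the sequence to a text of $L_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fanin}]
(i) Theorem~\ref{thm:main} covers bounded fan-in. If the fan-ins are unbounded, a search finds for each $j\ge1$ an ill-formed string $w_j$ of fan-in at least $2^j$. Fix any history $h$. By (F3) there is $b_h>0$ with $\M(hw_j)\ge b_h/j^2$ for all $j$, so $\M(hw_j)\ge2^{-j}$ for large $j$. Since $\sum_x\M(hx)\le1$, some $x\in L$ with $w_j\in R(x)$ has $\M(hx)\le2^{-j}$. Thus every history can be extended by a sentence of $L$ that causes an error. Alternate such extensions with an enumeration of $L$.

(ii) For $N-1$ rounds, present the lowest-scored string among those of $y_1,\dots,y_N$ that have not yet been presented. Let $y_i$ be the one left over. Every presented string lies in $\Sigma^*\setminus\{y_i\}$ and scored no higher than $y_i$ in its round.
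\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:re}]
Partition $\Sigma^*$ effectively into pairs $\{a_{h,j,i},b_{h,j,i}\}$, indexed by a history $h$ and integers $j\ge1$ and $1\le i\le2^j$. Let $R$ exchange the members of each pair.

Fix $h$ and $j$, and omit them from the subscripts. Call the index $i$ \emph{heavy} if $\M(ha_1\cdots a_{i-1}b_i)>2^{-j}$, and \emph{light} otherwise. Heaviness is semidecidable, uniformly in $h,j,i$. None of these $2^j$ histories extends another, so at least one index is light.

Define two languages, both containing all the sentences $b_{h,j,i}$, by
\[
a_i\in L^+\iff\text{all of }1,\dots,i\text{ are heavy},\qquad
a_i\notin L^-\iff\text{all of }i+1,\dots,2^j\text{ are heavy}.
\]
Then $L^+$ and the complement of $L^-$ are computably enumerable.

Given $h$, fact (F3) lets us choose $j$ with $\M(ha_1\cdots a_{2^j})\ge2^{-j}$, because this history is computable from $j$ once $h$ is fixed. For $L^+$ let $i$ be the first light index, and for $L^-$ let it be the last. In each case $a_1,\dots,a_{i-1}$ and $b_i$ belong to the language, and $a_i$ does not. Moreover,
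\[
\M(ha_1\cdots a_{i-1}a_i)\ge2^{-j}\ge\M(ha_1\cdots a_{i-1}b_i).
\]
So every history has an extension within the language that ends in an error. Alternating such extensions with the members of the language gives the required text.
\end{proof}

\end{document}
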